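# The Monte Carlo Exponent Is Optimal for Sparse, Well-Conditioned Precision Matrices after Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing an elastic-net regularized $p\times p$ precision matrix, the graphical lasso included, once the entries of the covariance matrix $S$ that exceed the $\ell_1$ threshold have been listed. The target is Frobenius error $\varepsilon\sqrt p$ or objective gap $\varepsilon^2p$. We assume that the list has length $O(p)$. We also assume that, for $S$ and its entrywise $\varepsilon$-perturbations, the solution has $O(p)$ nonzero entries, bounded absolute row sums, and eigenvalues bounded away from zero. Under these assumptions a Monte Carlo proximal gradient method needs $\tilde O(p\min(\varepsilon^{-2},p))$ operations.

Our main result is that the exponent 2 cannot be lowered. For each $\zeta>0$ there is such a class of problems on which, for small $\varepsilon\ge p^{-1/2}$, every randomized algorithm must read $p\varepsilon^{-2+\zeta}$ further entries of $S$. This bound is unconditional, and the hard solutions have bounded degree and condition number at most $1.02$. It survives any one-pass screening of $S$ that retains fewer than $\varepsilon^\zeta\min(p\varepsilon^{-2},p^2\varepsilon^2)$ bits. For entrywise accuracy and explicit sparse plus rank-one inputs, we also give a reduction from Orthogonal Vectors.

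## 1. Introduction

Let $S$ be a $p\times p$ positive semidefinite matrix, typically a sample covariance, and let $\mathcal M_+$ be the cone of positive definite matrices. This paper concerns the computational cost of the problem
$$
\min_{\theta\in\mathcal M_+}\ \phi(\theta):=-\log\det\theta+\mathsf{Tr}(\theta S)+\underbrace{\sum_{i,j}\Big(\lambda_1|\theta_{ij}|+\frac{\lambda_2}2\theta_{ij}^2\Big)}_{=:g(\theta)}, \tag{1}
$$
where $\lambda_1=\alpha\lambda$, $\lambda_2=(1-\alpha)\lambda$, $\lambda>0$ and $\alpha\in(0,1]$. We write $\hat\theta$ for the minimizer. The case $\alpha=1$ is the graphical lasso (Friedman et al., 2008).

*Stochastic optimization.* Each step of the proximal gradient method for (1) inverts the current iterate (Rolfs et al., 2012). Atchadé, Mazumder and Chen (2015) proposed replacing the inverse by a Monte Carlo estimate. Their batch size grows like the reciprocal of the squared error, and they recommend sampling as long as it stays below $p$. With Cholesky sampling an iteration still costs $O(p^3)$. They observe that sparse iterates allow cheaper sampling, and they ask how samples can be reused. It is natural to ask how far this approach can be pushed, and whether some other method could avoid the inverse-square dependence on the error.

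*The cost after thresholding.* Large problems are usually attacked by first listing the entries with $|S_{ij}|>\lambda_1$. This list determines the connected components of $\hat\theta$ (Witten et al., 2011; Mazumder and Hastie, 2012; Atchadé et al., 2015, Section 5). The scan is easy to parallelize, so attention has turned to the work that remains after it.

Under structural conditions that include a sparse Cholesky factor, Zhang, Fattahi and Sojoudi (2018) finish the graphical lasso in time $O(p\log(1/\varepsilon))$. One might hope for the same whenever the solution is sparse and well conditioned, because $\phi$ is then strongly convex near $\hat\theta$. We show that in the worst case the cost is instead that of Monte Carlo.

### 1.1. Organization of the paper

Section 2 describes the results and fixes the class of problems. Section 3 states the lower bound and constructs the hard instances. Section 4 gives the matching algorithm, and Section 5 treats sparse plus rank-one inputs. Section 6 contains the proofs. Earlier work and two technical lemmas are in the appendix.

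## 2. Outline of the results

*A lower bound for all algorithms.* Give an algorithm the thresholded list, random access to $S$ and unlimited computing power. Theorem 2 shows that on suitable sparse, well-conditioned problems it must still read $p\varepsilon^{-2+\zeta}$ entries, for small $\varepsilon\ge p^{-1/2}$.

The exponent has a simple source. A row of $\hat\theta^{-1}$ has bounded Euclidean norm, so it has $O(\varepsilon^{-2})$ entries of size $\varepsilon$. A precision matrix of bounded degree can nearly attain this count if it encodes a fast Hadamard transform. Any of these entries can then combine with an entry of $S$ just below the threshold to create an edge.

*Other screening rules.* In our instances the entries near the threshold are placed independently of the transform. Lowering the threshold therefore does not single out the relevant ones. More generally, the bound holds after any one-pass screening with the memory allowed in Theorem 2.

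*A matching stochastic algorithm.* On the class defined below, Theorem 5 attains $\tilde O(p\min(\varepsilon^{-2},p))$ operations. It assumes nothing about the shape of the graph, and it uses a fixed batch size. Up to an arbitrarily small loss in the exponent, Monte Carlo is thus optimal until its batch size reaches $p$, and a deterministic method is optimal from there on.

*Scope.* The $p^2$ cost of scanning a dense $S$ is not counted. The lower bound comes from locating the support, and says nothing when the support is given. The degree of the hard instances is constant in $p$ and $\varepsilon$, but grows quickly as $\zeta\to0$.

### 2.1. Notation

We write $\|A\|_{\mathsf F}$, $\|A\|_2$ and $\|A\|_\infty=\max_{ij}|A_{ij}|$ for the Frobenius, spectral and entrywise norms, and $\langle A,B\rangle=\mathsf{Tr}(A'B)$. The map $\operatorname{soft}(x,\tau)=\operatorname{sign}(x)(|x|-\tau)_+$ acts entrywise, and
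$$\operatorname{Prox}_\gamma(A)=\operatorname{soft}(A,\gamma\lambda_1)/(1+\gamma\lambda_2).$$
A matrix $\theta\in\mathcal M_+$ solves (1) if and only if
$$
\begin{aligned}
(\theta^{-1}-S-\lambda_2\theta)_{ij}&=\lambda_1\operatorname{sign}(\theta_{ij})&&\text{when }\theta_{ij}\ne0,\\
|(\theta^{-1}-S)_{ij}|&\le\lambda_1&&\text{when }\theta_{ij}=0.
\end{aligned}\tag{2}
$$
Equivalently, $\theta=\operatorname{Prox}_\gamma(\theta+\gamma\theta^{-1}-\gamma S)$. The solution is unique by strict convexity.

Let $\mathcal E(S)$ list the positions and values of the entries with $|S_{ij}|>\lambda_1$. For $d\ge2$, let $\mathcal K_d$ be the set of symmetric matrices with at most $dp$ nonzero entries, absolute row sums at most $d$, and smallest eigenvalue at least $1/d$. For $\varepsilon\in(0,1]$, the class $\mathcal S(d,\varepsilon)$ consists of the positive semidefinite $S$ such that

- $\mathcal E(S)$ has at most $dp$ entries, and
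- for every symmetric $\tilde S$ with $\|\tilde S-S\|_\infty\le\varepsilon$, Problem (1) with input $\tilde S$ has a solution in $\mathcal K_d$.

The solution for any such $\tilde S$ is called an *$\varepsilon$-solution*. A symmetric matrix $\theta$ is *$\varepsilon$-accurate* if it satisfies at least one of
$$
\|\theta-\hat\theta\|_{\mathsf F}\le\varepsilon\sqrt p,\qquad \phi(\theta)-\phi(\hat\theta)\le\varepsilon^2p, \tag{3}
$$
where $\phi=+\infty$ outside $\mathcal M_+$. For fixed $d$, the first criterion is the relative error used in the experiments of Atchadé et al. (2015), up to a constant factor. The notation $\tilde O$ hides a polynomial in $d$ and $\log(p/\varepsilon)$.

**Lemma 1.** *If $S\in\mathcal S(d,\varepsilon)$, every $(\varepsilon/d^3)$-solution satisfies both inequalities in (3).*

*Proof.* See Section 6.1. ∎

## 3. A lower bound for Problem (1)

A *screened algorithm with $B$ bits and $Q$ queries* works in two stages.

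1. It reads the rows of $S$ once, in order, and carries a state of $B$ bits from each row to the next.
2. It receives the final state and the list $\mathcal E(S)$. It then reads at most $Q$ adaptively chosen entries of $S$ and returns a symmetric matrix.

Computation and shared random bits are free in both stages. An algorithm that works *after thresholding* is the case $B=0$, and its running time is at least its number of queries.

**Theorem 2.** *Fix $\alpha\in(0,1]$ and $\zeta\in(0,1)$. There are constants $d,\lambda,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $p\ge\varepsilon^{-2}$. Suppose that a screened algorithm returns an $\varepsilon$-accurate matrix with probability at least $2/3$ for every $S\in\mathcal S(d,\varepsilon)$. Then*
$$
Q\ge\varepsilon^{\zeta}\,\frac p{\varepsilon^2}\qquad\text{or}\qquad B\ge\varepsilon^\zeta\min\Big(\frac p{\varepsilon^2},\,p^2\varepsilon^2\Big).
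$$
*This remains true if success is required only when $S$ is positive definite, $\hat\theta$ has at most $d$ nonzero entries per row, and $\mathsf{cond}(\hat\theta)\le1.02$.*

*Proof.* See Section 6.3. ∎

Three comments may help in reading the theorem.

- For $p\ge\varepsilon^{-4}$ it gives $B+Q\ge p\varepsilon^{-2+\zeta}$.
- At $\varepsilon=p^{-1/2}$ and $B=0$, nearly quadratically many entries must be read again, although the solution has $O(p)$ nonzero entries.
- The proof uses the restriction to one pass. We make no claim about several passes.

### 3.1. Hiding edges behind an orthogonal transform

Let $b\ge4$ be a power of 4. Set $r=2^{-9}$ and $\lambda=1/(16b)$. Let $t_0\ge1$ be the least integer with $r^{t_0}\le\lambda_1/4$, and put $d=4b^{t_0}$.

A *layer* is an $n\times n$ orthogonal matrix that, after permuting its rows and its columns, is block diagonal with $b\times b$ blocks whose entries are all $\pm b^{-1/2}$. The normalized Walsh–Hadamard matrix $H_N$ of order $N=b^k$ is a product of $k$ layers. Multiplying a layer by a signed permutation gives a layer.

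Given layers $U_1,\dots,U_L$ with $L>t_0$, take disjoint sets $V_0,\dots,V_L$ of $n$ variables each. Define a symmetric matrix $W$ by its blocks
$$
W_{tt}=I,\qquad W_{ts}=r^{t-s}U_tU_{t-1}\cdots U_{s+1}\quad(t>s).
$$
If $p>(L+1)n$, extend $W$ by an identity block. Put $\theta^\circ=W^{-1}$, and let $\bar W$ be $W$ with the blocks $|t-s|>t_0$ set to zero.

Next, *mark* a subset of $V_0\cup V_L$. For each pair of distinct marked variables choose $c_{ij}=c_{ji}\in(0,\lambda_1/4]$ and set $X_{ij}=\lambda_1-c_{ij}$. All other entries of $X$ are zero. The instance is
$$
S=S_0+X,\qquad S_0=\bar W-\lambda_1\operatorname{sign}(\theta^\circ)-\lambda_2\theta^\circ. \tag{4}
$$

**Lemma 3.** *Let $0<\eta\le r\lambda_1$ and $\varepsilon\le\eta/(20b)$, and suppose $X\succeq-I/2$. Suppose there is a matching $\mathcal N$ on the marked variables such that*
$$
W_{ij}+c_{ij}=-\eta\ \text{ on }\mathcal N,\qquad W_{ij}+c_{ij}\ge\eta\ \text{ on all other marked pairs.}
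$$
*Then $S$ is positive definite, $S\in\mathcal S(d,\varepsilon)$ and $\mathcal E(S)=\mathcal E(S_0)$. For every symmetric $\tilde S$ with $\|\tilde S-S\|_\infty\le\varepsilon$, the solution $\theta$ for $\tilde S$ satisfies:*

*(a) $\|\theta-I\|_2\le4r$, and the support of $\theta$ is $\operatorname{supp}(\theta^\circ)\cup\mathcal N$;*

*(b) $\theta_{ij}\le-\eta/2$ on $\mathcal N$;*

*(c) $|(\theta^{-1}-\tilde S)_{ij}|\le\lambda_1-\eta/2$ off the support.*

*Proof.* See Section 6.2. ∎

## 4. A stochastic algorithm that attains the bound

Two difficulties stand between sparse sampling and a subquadratic algorithm. The iterates may lose sparsity or conditioning, and an empirical covariance has $p^2$ entries however few samples it uses.

To handle conditioning, we replace the gradient step by a map that contracts everywhere. Set
$$
\gamma=\frac1{2d^2},\qquad\mu=\frac1{2d^4},\qquad\rho=1-\mu.
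$$

**Lemma 4.** *For each $\delta\in(0,1)$ there is a map $u$ from symmetric matrices to symmetric matrices with these properties.*

*(a) $\|u(\theta)-u(\vartheta)\|_{\mathsf F}\le\rho\|\theta-\vartheta\|_{\mathsf F}$ for all $\theta,\vartheta$.*

*(b) $u(\theta)=\theta+\gamma\theta^{-1}$ on $\mathcal K_d$.*

*(c) If $\theta$ has $s$ nonzero entries, a randomized procedure returns a symmetric $\tilde u$ such that $\|\tilde u-u(\theta)\|_\infty\le\delta$ with probability at least $1-\omega$. Its cost, and the number of nonzero entries of $\tilde u$, are at most $(p+s)\min(\delta^{-2},p)$ times a polynomial in $d$ and $\log(p/(\delta\omega))$.*

*Proof.* See Section 6.4. ∎

The procedure in (c) uses sparse random sign vectors in place of Gaussian draws. This lets it locate the large entries without visiting the others. The parameters of the algorithm are
$$
A=\frac{4\sqrt{2dp}}\mu,\qquad k_1=\Big\lceil\frac{\log(4A)}\mu\Big\rceil,\qquad\delta=\frac{\gamma\varepsilon}{3k_1+4},
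$$
and the least integer $k_0$ with $2\delta(1-\mu/2)^{-k_0}\ge1$.

**Algorithm 1.** Set $\theta_0=0$. For $k=0,\dots,k_0+k_1$:

1. Compute an estimate $\tilde u_k$ of $u(\theta_k)$ by Lemma 4(c), with fresh randomness.
2. If $k\le k_0$, set $\tau_k=2\delta(1-\mu/2)^{k-k_0}$ and $Y_{k+1}=\operatorname{soft}(\tilde u_k,\tau_k)$.
3. If $k>k_0$, set $\tau_k=\tau_{k-1}+3\delta$ and $Y_{k+1}=Y_k+\operatorname{soft}(\tilde u_k-Y_k,\tau_k)$.
4. Set $\theta_{k+1}=\operatorname{Prox}_\gamma(Y_{k+1}-\gamma S)$.

Return the last iterate.

Step 2 keeps the iterates sparse. Step 3 reuses information across iterations, changing an old estimate only where the new one contradicts it. Its slowly growing tolerance absorbs the Monte Carlo noise, so the increments decay geometrically at a fixed batch size.

**Theorem 5.** *Let $S\in\mathcal S(d,\varepsilon)$. Given $\mathcal E(S)$ and access to the entries of $S$, with probability at least $1-1/p$ Algorithm 1 returns an $\varepsilon$-solution after $\tilde O(p\min(\varepsilon^{-2},p))$ arithmetic operations and queries.*

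*Proof.* See Section 6.5. ∎

**Corollary 6.** *Fix $\alpha\in(0,1]$ and $\beta>0$, and let $\varepsilon=p^{-\beta}$. For every fixed $d$ and $\lambda$, an $\varepsilon$-accurate matrix can be computed on $\mathcal S(d,\varepsilon)$ after thresholding, with probability at least $2/3$, in*
$$p^{1+\min(2\beta,1)+o(1)}$$
*operations. No smaller exponent is valid for all $d$ and $\lambda$.*

*Proof.* For the upper bound, combine Theorem 5 at accuracy $\varepsilon/d^3$ with Lemma 1. For $\beta\le1/2$ the lower bound is Theorem 2 with $B=0$. For $\beta>1/2$, use $\mathcal S(d,p^{-1/2})\subseteq\mathcal S(d,\varepsilon)$. ∎

## 5. Special case: sparse plus rank-one inputs

Suppose $S$ is given explicitly as a rank-one matrix plus a matrix with at most $d$ nonzero entries per row. The input then has size $O(p)$. On $\mathcal S(d,\varepsilon)$, sorting the rank-one factor yields $\mathcal E(S)$ in $\tilde O(p)$ time, so Theorem 5 bounds the whole cost.

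Counting queries cannot give a superlinear lower bound here. We give a reduction from Orthogonal Vectors instead. That problem asks, for two lists of $M$ vectors in $\{0,1\}^m$, whether some vector of the first is orthogonal to some vector of the second.

**Theorem 7.** *Fix $\alpha\in(0,1]$, $\beta\in(0,1/2]$ and $\zeta>0$, and let $\varepsilon=p^{-\beta}$. There are constants $d,\lambda,\xi>0$ with the following property. Suppose a randomized algorithm runs in time $O(p^a)$, $1\le a\le2$, on explicit sparse plus rank-one inputs in $\mathcal S(d,\varepsilon)$. Suppose that with probability at least $2/3$ it returns an $\varepsilon$-solution, or a matrix within $\varepsilon$ of $\hat\theta$ entrywise. Then Orthogonal Vectors with $m\le M^\xi$ can be solved, in the same machine model, in randomized time*
$$O\big(M^{2a/(1+2\beta)+\zeta}\big).$$

*Proof.* See Section 6.6. ∎

The exponent $a=1+2\beta$ of Algorithm 1 corresponds to exhaustive search. The usual evidence for the hardness of Orthogonal Vectors came from the Strong Exponential Time Hypothesis (Williams, 2005). Even the Exponential Time Hypothesis has since been reported false (see Brunner et al., 2026). We therefore offer Theorem 7 only as a transfer of exponents. No result in this paper assumes a hardness hypothesis.

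## 6. Proofs

### 6.1. Proof of Lemma 1

Let $\theta$ solve (1) for $\tilde S$, where $\|\tilde S-S\|_\infty\le\varepsilon/d^3$, and put $\Delta=\theta-\hat\theta$. Both solutions have eigenvalues at most $d$, and $\Delta$ has at most $2dp$ nonzero entries. Monotonicity of $\partial g$ gives
$$
d^{-2}\|\Delta\|_{\mathsf F}^2\le\mathsf{Tr}(\hat\theta^{-1}\Delta\theta^{-1}\Delta)=\langle\hat\theta^{-1}-\theta^{-1},\Delta\rangle\le\langle S-\tilde S,\Delta\rangle\le\varepsilon d^{-3}\sqrt{2dp}\,\|\Delta\|_{\mathsf F}.
$$
Since $\sqrt{2d}\le d$, we get $\|\Delta\|_{\mathsf F}\le\varepsilon\sqrt p$. Optimality of $\theta$ for $\tilde S$ then gives $\phi(\theta)-\phi(\hat\theta)\le\langle S-\tilde S,\Delta\rangle\le\varepsilon^2p$. ∎

### 6.2. Proof of Lemma 3

**First part: the input.** Conjugation by $\operatorname{diag}(I,U_1,U_2U_1,\dots)$ turns the nontrivial part of $W$ into $(r^{|t-s|})_{t,s}\otimes I$. The inverse of $(r^{|t-s|})$ is tridiagonal. Its off-diagonal entries are $-r/(1-r^2)$, and its diagonal entries are $1/(1-r^2)$ or $(1+r^2)/(1-r^2)$. Hence
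$$\|\theta^\circ-I\|_2\le3r,\qquad\|\bar W-I\|_2\le3r.$$
The diagonal blocks of $\theta^\circ$ are multiples of $I$, and $\theta^\circ_{t,t-1}=-rU_t/(1-r^2)$. So $\theta^\circ$ has at most $2b+1$ nonzero entries per row, each of modulus at least $r/\sqrt b>2\eta$. It follows that
$$S_0\succeq\big(1-3r-(2b+1)\lambda\big)I\succeq\tfrac34I,\qquad S\succeq\tfrac14I.$$

The matrix $S_0$ has at most $1+2\sum_{t=1}^{t_0}b^t\le d$ nonzero entries per row, and it vanishes on marked pairs. Since $0\le X_{ij}<\lambda_1$, we have $\mathcal E(S)=\mathcal E(S_0)$.

**Second part: solving on the support.** Let $\Omega=\operatorname{supp}(\theta^\circ)\cup\mathcal N$, and let $P_\Omega$ set the entries outside $\Omega$ to zero. Split $\Omega$ into four pieces: the diagonal, the matching $\mathcal N$, the odd layers and the even layers. Each of the last three is a vertex-disjoint union of complete bipartite graphs. Restricting a symmetric matrix to any one piece therefore does not increase its spectral norm, and
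$$\|P_\Omega Z\|_2\le4\|Z\|_2.$$
The constant here does not depend on $b$, which is what allows $r$ to be fixed.

For symmetric $D$ with $\|D\|_2\le2\eta$, put $R(D)=(\theta^\circ+D)^{-1}-W+D$. On this ball $\|\theta^\circ+D-I\|_2\le4r$, so $\|(\theta^\circ+D)^{-1}-I\|_2\le5r$. The identity
$$
R(D_1)-R(D_2)=(D_1-D_2)-(\theta^\circ+D_1)^{-1}(D_1-D_2)(\theta^\circ+D_2)^{-1}
$$
shows that $R$ is $11r$-Lipschitz in spectral norm. As $R(0)=0$, we get $\|R(D)\|_2\le22r\eta\le\eta/20$.

Put $E=\tilde S-S$, so that $\|P_\Omega E\|_2\le(2b+2)\varepsilon\le\eta/5$. Let $A_{\mathcal N}$ be the adjacency matrix of $\mathcal N$. The map
$$
D\mapsto\frac{P_\Omega(R(D)-E)-\eta A_{\mathcal N}}{1+\lambda_2}
$$
sends the ball into itself and has Lipschitz constant at most $44r<1$. Its fixed point $D$ is supported on $\Omega$ and satisfies $\|(1+\lambda_2)D+\eta A_{\mathcal N}\|_2\le2\eta/5$.

Set $\theta=\theta^\circ+D$. This matrix has the signs of $\theta^\circ$ on $\operatorname{supp}(\theta^\circ)$, and it satisfies (a) and (b). On $\Omega$ the fixed point equation reads
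$$\theta^{-1}=W+E+\lambda_2D+\eta A_{\mathcal N}.$$
On $\operatorname{supp}(\theta^\circ)$, the right side equals $\tilde S+\lambda_1\operatorname{sign}(\theta)+\lambda_2\theta$ by (4). On $\mathcal N$ we have $W_{ij}+\eta=-c_{ij}=S_{ij}-\lambda_1$, which gives the same conclusion. This is the first condition in (2).

**Third part: the zero entries.** Outside $\Omega$,
$$(\theta^{-1}-\tilde S)_{ij}=W_{ij}-S_{ij}+R(D)_{ij}-E_{ij},\qquad |R(D)_{ij}-E_{ij}|\le\eta/2.$$
On a marked pair, $W_{ij}-S_{ij}=W_{ij}+c_{ij}-\lambda_1\in[\eta-\lambda_1,-\lambda_1/2]$. On any other pair, $|W_{ij}-S_{ij}|=|W_{ij}-\bar W_{ij}|\le r^{t_0}\le\lambda_1/4$. This proves (c), so $\theta$ is the solution for $\tilde S$. It has at most $2b+2$ nonzero entries per row, and (a) gives $\theta\in\mathcal K_d$. ∎

### 6.3. Proof of Theorem 2

**First part: parameters.** Choose $b$ so large that
$$\frac{2\log b}{\log b+2\log(1/r)}>2-\frac\zeta2,$$
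and take $\lambda,t_0,d$ as in Section 3.1. Let $L$ be the largest integer with
$$w:=r^Lb^{-L/2}\ge320\,b\sqrt{L+1}\,\varepsilon,\tag{5}$$
and put $N=b^L$. As $\varepsilon\to0$ we have $\log(1/\varepsilon)\sim L(\log(1/r)+\frac12\log b)$. For $\varepsilon_0$ small enough, therefore,
$$L>2t_0,\qquad N\ge\max(1000,\varepsilon^{-2+\zeta/2}),\qquad(L+1)N\le\varepsilon^{-2}\le p.$$
Set
$$
K=\min\Big(N,\Big\lfloor\frac p{(L+1)N}\Big\rfloor\Big),\qquad G=\Big\lfloor\frac p{(L+1)NK}\Big\rfloor,\qquad n=GKN.
$$
Then $K\ge\min(N,p\varepsilon^2/2)$ and $(L+1)n\le p\le2(L+1)n$. We will show that
$$Q\le nN/500\quad\Longrightarrow\quad B\ge nK/4.\tag{6}$$
Since $L=O(\log(1/\varepsilon))$, this proves the theorem for $\varepsilon_0$ small enough.

**Second part: the instances.** Split each $V_t$ into $G$ groups, and each group into $K$ blocks of $N$ variables. Thus $\mathbb R^n=\mathbb R^G\otimes\mathbb R^K\otimes(\mathbb R^b)^{\otimes L}$. Let $U_t$ apply $H_b$ to the $t$-th factor $\mathbb R^b$.

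Given $h\in\mathbb Z_K$ and $\sigma\in\{\pm1\}$, multiply the single layer $U_{t_0+1}$ by $\sigma$ and by the cyclic shift $P^h$ of $\mathbb R^K$. Then
$$W_{L0}=\sigma r^L\,I_G\otimes P^h\otimes H_N,$$
and the entries of this block lie in $\{0,\pm w\}$.

Define a random bipartite graph $\Gamma$ between $V_0$ and $V_L$ as follows. Within each group, join every block of $V_0$ to every block of $V_L$ by an independent uniform perfect matching. The graph has $nK$ edges. Regard $\Gamma$ as a symmetric adjacency matrix and put $\bar\Gamma=\Gamma-\mathbb E\Gamma$. Mark all of $V_0\cup V_L$, and set
$$
c_{ij}=2w-\tfrac32w\,\bar\Gamma_{ij},\qquad\eta=\tfrac w2\big(1-\tfrac3N\big)\in\big[\tfrac w4,\tfrac w2\big].
$$

On edges of $\Gamma$ we have $c_{ij}=w-\eta$, and on other marked pairs $2w\le c_{ij}\le3w$. So the matching condition of Lemma 3 holds with
$$\mathcal N_{h,\sigma}=\{\text{edges of }\Gamma\text{ on which }W_{ij}=-w\}.$$
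These $2K$ matchings partition $\Gamma$. The required bounds on $c_{ij}$, $\eta$ and $\varepsilon$ follow from $w\le r^{t_0+1}$ and (5).

Call $\Gamma$ *admissible* if $\|\bar\Gamma\|_2\le1/(6w)$. In that case, with $x$ the indicator of the marked variables,
$$X=(\lambda_1-2w)(xx'-\operatorname{diag}x)+\tfrac32w\bar\Gamma\succeq-I/2,$$
and Lemma 3 applies for every $(h,\sigma)$. In particular, $\mathsf{cond}(\hat\theta)\le(1+4r)/(1-4r)<1.02$.

To bound the probability of admissibility we use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). If $Z_k$ are independent, centered, symmetric $q\times q$ matrices and $Z_k^2\preceq C_k^2$ for fixed symmetric $C_k$, then
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_kZ_k\Big)\ge t\Big)\le q\exp\Big(-\frac{t^2}{8\|\sum_kC_k^2\|_2}\Big).
$$
Within one group, each centered matching has norm at most 1. Take for $C_k$ the projection on its $2N$ coordinates, so that $\|\sum_kC_k^2\|_2=K\le N$. The spectrum of $\bar\Gamma$ on the group is symmetric about zero. Hence the group violates the norm bound with probability at most $2N^2\exp(-r^{-2L}/288)$, which is below $1/2$ for small $\varepsilon_0$. The groups are independent, so
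$$\mathbb P(\Gamma\text{ is admissible})\ge2^{-G}.\tag{7}$$

**Third part: an accurate output reveals the matching.** Let $\Gamma$ be admissible and let $\theta$ be $\varepsilon$-accurate. Call $(i,j)\in V_0\times V_L$ a *candidate* if $\theta_{ij}\le-\eta/4$. Let $m_1$ be the number of edges of $\mathcal N_{h,\sigma}$ that are not candidates, and $m_2$ the number of candidates outside $\mathcal N_{h,\sigma}$. We claim that
$$m_1+m_2\le64\varepsilon^2p/\eta^2\le n/48.\tag{8}$$
The second inequality follows from (5). By Lemma 3(a,b), $\|\theta-\hat\theta\|_{\mathsf F}^2\ge(m_1+m_2)\eta^2/8$, which proves the first under the Frobenius criterion.

For the objective criterion, write
$$
\phi(\theta)-\phi(\hat\theta)=\Big[\langle\hat\theta^{-1},\theta\rangle-p-\log\frac{\det\theta}{\det\hat\theta}\Big]+\Big[g(\theta)-g(\hat\theta)-\langle\hat\theta^{-1}-S,\theta-\hat\theta\rangle\Big].
$$
The second bracket is a sum of nonnegative entrywise terms. By Lemma 3(c) it is at least $2m_2\cdot\frac\eta2\cdot\frac\eta4$.

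For the first bracket, let $Z$ be $\eta/16$ times the adjacency matrix of the $m_1$ missed edges. These form a matching, so $\|Z\|_2\le\eta/16$. We use the inequalities
$$-\log\det\theta+\langle\hat\theta^{-1}-Z,\theta\rangle\ge\log\det(\hat\theta^{-1}-Z)+p$$
and $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$. They show that the first bracket is at least
$$
\langle Z,\theta\rangle+\log\det(I-\hat\theta^{1/2}Z\hat\theta^{1/2})\ge\langle Z,\theta-\hat\theta\rangle-2\|Z\|_{\mathsf F}^2\ge m_1\eta^2/64.
$$
This proves (8).

**Fourth part: one state must serve $2K$ instances.** Order the variables so that $V_0\cup V_L$ comes first. Those $2n$ rows of $S$ involve only $\Gamma$, the first $t_0$ layers and the last $t_0$ layers. They do not depend on $(h,\sigma)$. The remaining rows and the list $\mathcal E(S)$ do not depend on $\Gamma$.

Consider the following procedure, which is given the screening state after row $2n$ and may query entries of $\Gamma$. For each $(h,\sigma)$ it completes the screening pass and runs the second stage, cut off after $Q$ queries. Each query to $S$ needs at most one query to $\Gamma$. It then queries the first $2n$ candidates of the output. In total it makes at most $T=2K(Q+2n)$ queries.

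Fix an admissible $\Gamma$ and supply the correct state. Each run succeeds with probability at least $2/3$. By (8), a successful run has at most $2n$ candidates and finds all but $n/48$ edges of its matching. The expected number of distinct edges found is thus at least
$$\tfrac23nK-2K\cdot\tfrac n{48}=\tfrac58nK.$$
This number never exceeds $nK$, so it is at least $m:=nK/4$ with probability at least $1/2$. By (7), we can fix the random bits so that the procedure finds $m$ edges with probability at least $2^{-G-1}$ over $\Gamma$.

Each of the $2^B$ states now defines a deterministic decision tree of depth at most $T$. Suppose $Q\le nN/500$. By Lemma 8 in the appendix, each tree finds $m$ edges with probability at most
$$
\Big(\frac{e^2T}{mN}\Big)^m=\Big(\frac{8e^2(Q+2n)}{nN}\Big)^m\le4^{-m}.
$$
A union bound over the states gives $2^{-G-1}\le2^{B-2m}$. Hence $B\ge nK/2-G-1\ge nK/4$, which is (6). ∎

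### 6.4. Proof of Lemma 4

**First part: a scalar function.** For $x\in[-d,d]$ let $Z\sim\operatorname{Bin}(q,\pi)$ with $\pi=x^2/d^2$, and put
$$\tilde h(x)=\mathbb E\min\Big(\frac{q+1}{d^2(Z+1)},\,2d^2\Big).$$
This is a polynomial of degree at most $2q$, with values in $[d^{-2},2d^2]$.

Let $x\in[1/d,d]$, so that $\pi\ge d^{-4}$. Without the minimum, the expectation equals $x^{-2}(1-(1-\pi)^{q+1})$. The minimum has an effect only if $Z<q\pi/2$, which has probability at most $e^{-q\pi/8}$ by the Chernoff bound. Therefore
$$|\tilde h(x)-x^{-2}|\le(d^2+q+1)e^{-q/(8d^4)}\le\delta$$
for some $q=O(d^4\log(d/\delta))$.

Let $h(x)=x^{-2}$ on $[1/d,d]$, and let $h=\tilde h$ elsewhere on $[-d,d]$. Define
$$v(x)=x+\gamma-\gamma\int_1^xh,\qquad\tilde v(x)=x+\gamma-\gamma\int_1^x\tilde h.$$
The slopes of $v$ lie in $[0,\rho]$, and $v(x)=x+\gamma/x$ on $[1/d,d]$. The function $\tilde v$ is a polynomial, and on $[-d,d]$ it satisfies $|\tilde v-v|\le\delta/2$ and $|\tilde v|\le3d$.

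**Second part: the matrix map.** Let $\Pi$ project each row onto the $\ell_1$ ball of radius $d$, then do the same to each column, and finally symmetrize. Each operation is nonexpansive in Frobenius norm.

Projection onto an $\ell_1$ ball is a soft thresholding, computable by sorting, so it never increases the modulus of an entry. Hence $\Pi\theta$ has absolute row sums at most $d$, and its support lies within that of $\theta$. Also $\Pi\theta=\theta$ on $\mathcal K_d$.

Set $u(\theta)=v(\Pi\theta)$, with $v$ acting on the eigenvalues. Then (b) is immediate. If symmetric matrices $C_1,C_2$ have orthonormal eigenpairs $(a_i,x_i)$ and $(b_j,y_j)$, with eigenvalues in $[-d,d]$, then
$$
\|v(C_1)-v(C_2)\|_{\mathsf F}^2=\sum_{i,j}(v(a_i)-v(b_j))^2(x_i'y_j)^2\le\rho^2\|C_1-C_2\|_{\mathsf F}^2.
$$
This gives (a).

For (c), note that $\tilde v(\Pi\theta)$ is within $\delta/2$ of $u(\theta)$ entrywise. By Horner's rule it can be applied to a vector in $O(q(p+s))$ operations. If $\delta^{-2}\ge p$, apply it to the $p$ coordinate vectors. Otherwise use Lemma 9 in the appendix with accuracy $\delta/2$. ∎

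### 6.5. Proof of Theorem 5

Write $u_k=u(\theta_k)$ and $\hat u=u(\hat\theta)$. Take $\omega=1/(p(k_0+k_1+1))$, and work on the event that $\|\tilde u_k-u_k\|_\infty\le\delta$ for all $k$. It has probability at least $1-1/p$. On this event, Steps 2 and 3 both give
$$\|Y_{k+1}-u_k\|_\infty\le\tau_k+\delta.\tag{9}$$
By Lemma 4(b), $\hat\theta=\operatorname{Prox}_\gamma(\hat u-\gamma S)$.

**First part: the iterations $k\le k_0$.** Let $\mathcal I$ consist of the positions in $\mathcal E(S)$ and in $\operatorname{supp}(\hat\theta)$, so that $|\mathcal I|\le2dp$. Put $e_k=\|\theta_k-\hat\theta\|_{\mathsf F}$ and $a_{ij}=|(u_k-\hat u)_{ij}|$. Then $\sum a_{ij}^2\le\rho^2e_k^2$. Since $\tau_k\ge2\delta$, (9) gives
$$|(\theta_{k+1}-\hat\theta)_{ij}|\le a_{ij}+2\tau_k\quad\text{on }\mathcal I.$$

Outside $\mathcal I$, the map $y\mapsto\operatorname{Prox}_\gamma(y-\gamma S_{ij})$ vanishes at $0$ and at $\hat u_{ij}$, and hence between them. If $|y-\hat u_{ij}|\le\tau_k$, then $\operatorname{soft}(y,\tau_k)$ lies between $0$ and $\hat u_{ij}$. Both maps are 1-Lipschitz, so
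$$
|(\theta_{k+1})_{ij}|\le\big(|(\tilde u_k-\hat u)_{ij}|-\tau_k\big)_+\le(a_{ij}-\tau_k/2)_+\quad\text{outside }\mathcal I.\tag{10}
$$

Together these give $e_{k+1}\le\rho e_k+2\tau_k\sqrt{2dp}=\rho e_k+\mu A\tau_k/2$. Initially $e_0\le d\sqrt p\le A\tau_0$. By induction,
$$e_k\le A\tau_k\quad\text{and}\quad e_{k+1}\le(1-\mu/2)A\tau_k\qquad(k\le k_0).$$
By (10), $\theta_{k+1}$ has at most $2dp+4A^2$ nonzero entries.

**Second part: the iterations $k>k_0$.** Put $\Delta_k=\|\theta_{k+1}-\theta_k\|_{\mathsf F}$. The first part gives $\Delta_{k_0}\le4A\delta$. By (9) at index $k-1$, entrywise,
$$|\tilde u_k-Y_k|\le|u_k-u_{k-1}|+\tau_{k-1}+2\delta.$$
Since $\tau_k=\tau_{k-1}+3\delta$, it follows that entrywise
$$|\theta_{k+1}-\theta_k|\le|Y_{k+1}-Y_k|\le(|u_k-u_{k-1}|-\delta)_+.$$
Thus $\Delta_k\le\rho\Delta_{k-1}$, and at most $\Delta_{k-1}^2/\delta^2$ entries change at iteration $k$. Summing over $k>k_0$, at most $16A^2/\mu$ entries change in all.

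**Third part: the output.** At $k=k_0+k_1$ we have $\Delta_k\le4A\delta\rho^{k_1}\le\delta$. By (9), the output $\theta=\theta_{k+1}$ satisfies
$$\|Y_{k+1}-u(\theta)\|_\infty\le\tau_k+2\delta=(3k_1+4)\delta=\gamma\varepsilon.$$
Put $\tilde S=S+(u(\theta)-Y_{k+1})/\gamma$. Then $\|\tilde S-S\|_\infty\le\varepsilon$, and $\theta$ is a fixed point of the contraction
$$\vartheta\mapsto\operatorname{Prox}_\gamma(u(\vartheta)-\gamma\tilde S).$$
The solution for $\tilde S$ lies in $\mathcal K_d$, so by Lemma 4(b) it is also a fixed point. The two coincide, and $\theta$ is an $\varepsilon$-solution.

Finally, there are $\tilde O(1)$ iterations, and every iterate has $\tilde O(p)$ nonzero entries. Step 4 touches only the positions in $\mathcal E(S)$ and in $\operatorname{supp}(Y_{k+1})\subseteq\bigcup_{j\le k}\operatorname{supp}(\tilde u_j)$. Lemma 4(c) gives the stated cost. ∎

### 6.6. Proof of Theorem 7

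**First part: encoding.** Put $\nu=4\beta/(1+2\beta)$ and $\xi=\min(\zeta,\nu)/21$. Take $b$ with $\log_2b\ge9/\xi$, and $\lambda,t_0,d$ as in Section 3.1. We may assume that $M$ is large. Let $N$ be the largest power of $b$ not exceeding $M^{\nu-8\xi}$, and $D$ the least power of $b$ with $D\ge6m$.

For $x,y\in\{0,1\}$,
$$(1-2x)+(1-2y)-(1-2x)(1-2y)=1-4xy.$$
Use three signs per coordinate and pad with ones. This maps the vectors $x_i,y_j$ of the two lists to $\bar x_i,\bar y_j\in\{\pm1\}^D$ with
$$\bar x_i'\bar y_j=D-2m-4x_i'y_j\ge0.$$

Cut each list into pieces of length $N$, repeating vectors if necessary. For each pair of pieces, form the orthogonal matrix
$$\sigma\,(H_D\otimes I)\,\Lambda_y\,(I\otimes H_N)\,\Lambda_x\,(H_D\otimes I).$$
Here $\sigma=\pm1$, and $\Lambda_x,\Lambda_y$ are diagonal with entries $\bar x_i(l)$ and $\bar y_j(l)$ at $(l,i)$ and $(l,j)$. The direct sum of these matrices is a product of $L=\log_b(ND^2)>t_0$ layers, which we use in Section 3.1.

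The first row and column of $H_D$ are constant. So the entry of $W$ between $(1,i)\in V_0$ and $(1,j)\in V_L$, within one summand, is
$$\pm\frac\eta2\,(D-2m-4x_i'y_j),\qquad\eta=\frac{2r^L}{D\sqrt N},$$
and its sign flips with $\sigma$.

**Second part: isolating a pair.** Sample the two lists at rates $2^{-s}$ and $2^{-t}$, trying all $1\le s,t\le\log_2M+3$ and both signs $\sigma$. Suppose an orthogonal pair exists. For suitable $s$, with probability at least $1/8$ the first sample contains exactly one vector that has an orthogonal partner. For suitable $t$, with probability at least $1/8$ the second sample contains exactly one of its partners.

Mark the variables $(1,i)$ and $(1,j)$ of all sampled vectors, and take every $c_{ij}$ equal to $c=\frac\eta2(D-2m-2)\ge\eta$. Then $X$ is diagonal plus rank one, and $X\succeq-\lambda_1I$. A marked pair has $|W_{ij}|=c+\eta$ if it represents an orthogonal pair, and $|W_{ij}|\le c-\eta$ otherwise.

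When one pair is isolated and $\sigma$ makes its entry negative, the matching condition of Lemma 3 holds with $\mathcal N$ equal to that pair. The bounds on $c$ and $\eta$ hold because both are at most $r^L$.

**Third part: sizes.** With $p=(L+1)n$ we have $M^{2-\nu}\le p=O(M^{2-\nu+10\xi})$. Hence $\varepsilon\le M^{-(2-\nu)\beta}=M^{-\nu/2}$. Also
$$r^{-L}=(ND^2)^{9/\log_2b}=O(M^\xi),\qquad\text{so}\qquad\eta=\Omega(M^{-\nu/2+2\xi}).$$
Thus $\varepsilon\le\eta/(20b)$ and Lemma 3 applies. In a correct output, the isolated pair is the only entry in $V_0\times V_L$ below $-\eta/4$.

Each instance is built in $\tilde O(p)$ time. We stop each run at its time bound and check the reported pair directly, so there are no false positives. A constant number of repetitions gives success probability $2/3$. The total time is $\tilde O(p^a)=O(M^{(2-\nu)a+21\xi})$, and $2-\nu=2/(1+2\beta)$. ∎

## References

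- Aaronson, S. (2005). Limitations of quantum advice and one-way communication. *Theory Comput.* 1.
- Adly, S. and Attouch, H. (2020). Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping. *SIAM J. Optim.* 30.
- Andoni, A., Krauthgamer, R. and Pogrow, Y. (2019). On solving linear systems in sublinear time. *ITCS*; arXiv:1809.02995.
- Atchadé, Y. F., Mazumder, R. and Chen, J. (2015). Scalable computation of regularized precision matrices via stochastic optimization. arXiv:1509.00426.
- Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J. and Lynch, J. (MIT Hardness Group) (2026). ETH is dead, long live SH. arXiv:2611.02650.
- Charikar, M., Chen, K. and Farach-Colton, M. (2004). Finding frequent items in data streams. *Theoret. Comput. Sci.* 312.
- Chung, K.-M., Guo, S., Liu, Q. and Qian, L. (2020). Tight quantum time-space tradeoffs for function inversion. *FOCS*.
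- Cormode, G. and Muthukrishnan, S. (2005). What's hot and what's not: tracking most frequent items dynamically. *ACM Trans. Database Syst.* 30.
- Dwaraknath, R., Karmarkar, I. and Sidford, A. (2023). Towards optimal effective resistance estimation. arXiv:2306.14820.
- Fattahi, S. and Sojoudi, S. (2019). Graphical lasso and thresholding: equivalence and closed-form solutions. *J. Mach. Learn. Res.* 20.
- Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* 9.
- Harrow, A., Hassidim, A. and Lloyd, S. (2009). Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.* 103.
- Hsieh, C.-J., Sustik, M., Dhillon, I., Ravikumar, P. and Poldrack, R. (2013). BIG & QUIC: sparse inverse covariance estimation for a million variables. *NIPS*.
- Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *J. Mach. Learn. Res.* 13.
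- Musco, C., Netrapalli, P., Sidford, A., Ubaru, S. and Woodruff, D. (2018). Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. *ITCS*.
- Pagh, R. (2013). Compressed matrix multiplication. *ACM Trans. Comput. Theory* 5.
- Ravikumar, P., Wainwright, M., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5.
- Rolfs, B., Rajaratnam, B., Guillot, D., Wong, I. and Maleki, A. (2012). Iterative thresholding algorithm for sparse inverse covariance estimation. *NIPS*; arXiv:1211.2532.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348.
- Witten, D., Friedman, J. and Simon, N. (2011). New insights and faster computations for the graphical lasso. *J. Comput. Graph. Statist.* 20.
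- Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.* 23.
- Zhang, R. Y., Fattahi, S. and Sojoudi, S. (2018). Large-scale sparse inverse covariance estimation via thresholding and max-det matrix completion. *ICML*; arXiv:1802.04911.

## Appendix A. Related work and sources of the techniques

The closest work on the cost after thresholding is by Fattahi and Sojoudi (2019) and Zhang et al. (2018), who leave the diagonal unpenalized. The linear time bound of Zhang et al. needs a sparse Cholesky factor, a sign consistency condition, and a margin between the discarded entries and the threshold. Our class has none of these requirements. Without such structure, Hsieh et al. (2013) obtain the columns of the inverse by conjugate gradients, at a cost of order at least $p^2$ per iteration.

Lower bounds are known for neighboring problems in linear algebra. Musco et al. (2018) and Dwaraknath et al. (2023) derive a polynomial dependence on $1/\varepsilon$ for spectral sums and effective resistances from the hardness of triangle detection. Those bounds are conditional, and they leave a polynomial gap to the algorithms. Andoni et al. (2019) prove query lower bounds for one coordinate of a sparse positive semidefinite system. We know of no earlier matching upper and lower bounds in $p$ and $\varepsilon$ for Problem (1) after thresholding.

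Several of our tools are borrowed.

- Encoding a circuit in the inverse of a sparse matrix follows Harrow et al. (2009).
- Lemma 3 uses the primal-dual witness method of Ravikumar et al. (2011), carried out here in spectral norm.
- Reusing one advice string on many instances is a standard device; see Aaronson (2005) and Chung et al. (2020).
- The decreasing thresholds of Step 2 follow the homotopy idea of Xiao and Zhang (2013). Step 3 resembles the dry friction of Adly and Attouch (2020).
- Lemma 9 is the CountSketch of Charikar et al. (2004) with the bit tests of Cormode and Muthukrishnan (2005). Pagh (2013) applies such sketches to matrix products, and Dwaraknath et al. (2023) apply them to inverses.

## Appendix B. Two technical lemmas

**Lemma 8.** *Consider any number of independent, uniformly random $N\times N$ permutation matrices. A deterministic algorithm that adaptively reads at most $T$ entries finds $m$ distinct ones with probability at most $(e^2T/(mN))^m$.*

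*Proof.* We may assume that $T\ge m$ and that no entry is read twice. Stop the algorithm at the $m$-th one. A successful run is determined by the times at which the ones occur, so there are at most $\binom Tm\le(eT/m)^m$ successful runs.

Each of them requires $m$ specified entries to equal one. If $k$ of these lie in one matrix, they all equal one with probability at most $(N-k)!/N!$. This is at most $(e/N)^k$, because the $k$ largest factors of $N!$ have geometric mean at least $(N!)^{1/N}\ge N/e$. By independence, each successful run has probability at most $(e/N)^m$. ∎

**Lemma 9.** *Let $C$ be symmetric with $\|C\|_2\le3d$, and let $\delta,\omega\in(0,1)$. Put $J=d^2\delta^{-2}\log^3(p/\omega)$. With $O(J)$ products $Cz$ and $O(pJ)$ further operations, one can compute a symmetric $\tilde C$ with $O(pJ)$ nonzero entries such that $\|\tilde C-C\|_\infty\le\delta$ with probability at least $1-\omega$.*

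*Proof.* Let $q=\lceil\log_2p\rceil+1$ and $m=\lceil144qd^2/\delta^2\rceil$. Let $I_0$ contain all indices. For $1\le l<q$, let $I_l$ contain the indices $j$ for which the $l$-th binary digit of $j-1$ is 1.

In one *round*, draw independent uniform labels $h(j)\in\{1,\dots,m\}$ and signs $\sigma_j$. Multiply $C$ by the $mq$ vectors
$$z^{c,l}_j=\sigma_j\mathbf 1\{h(j)=c,\ j\in I_l\}.$$
For fixed $(i,j)$, the number $\sigma_j(Cz^{h(j),l})_i$ equals $C_{ij}\mathbf 1\{j\in I_l\}$ plus a centered error of variance at most $9d^2/m$. By Chebyshev's inequality, all $q$ errors are below $\delta/2$ in modulus with probability at least $3/4$. In that case call the round *good* for $(i,j)$. After $O(\log(p/\omega))$ rounds, Hoeffding's inequality shows that with probability at least $1-\omega$ every pair has a strict majority of good rounds.

For each round, row $i$ and label $c$, nominate the index whose $l$-th digit is $\mathbf 1\{|(Cz^{c,l})_i|>\delta/2\}$, if there is such an index. Every $j$ with $|C_{ij}|>\delta$ is nominated in each round that is good for $(i,j)$.

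Estimate each nominated entry by the median over rounds of $\sigma_j(Cz^{h(j),0})_i$, and set all other entries to zero. Every error is then at most $\delta$. Averaging the result with its transpose preserves this bound. ∎
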